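\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}

\begin{document}
\title{When a Stable Transfer Function Can Replace Nonlinear Output Feedback: An Exact Criterion for Single-Loop Regulation from Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when a linear time-invariant controller, started from rest and driven only by the regulation error, can replace an arbitrary nonlinear regulator. The plant is smooth and has one input, one output, a uniform relative degree of at least two, and a stabilizable and detectable linearization. Its command passes through a monotone Lipschitz characteristic that is regular at zero and stays within bounded distance of a line on each half-axis. The regulator is any locally Lipschitz output feedback that steers to the origin, uniformly, a compact set of states on which the error has one sign. We prove that stable rational controllers reproduce all such regulators, to any accuracy, for all time, and with an exponentially stable equilibrium, if and only if two conditions hold. The actuator must saturate on both sides, and the linearization must have the parity interlacing property. If the linearization has no zero at $s=0$, allowing unstable controllers does not change the criterion. The controller has no external clock, no prepared initial state, and no measurement of the actuator. For example, a stable filter of the angle error swings up and balances an undamped pendulum under any torque limit. The results concern existence and give no bound on controller order or noise sensitivity.
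\end{abstract}

\begin{IEEEkeywords}
Actuator saturation, averaging, linear time-invariant control, nonlinear systems, output feedback, strong stabilization.
\end{IEEEkeywords}

\section{Introduction}

Lifting methods aim to control nonlinear systems by linear means, at the price of a higher dimension. In the Koopman--Galerkin design of K\"urk\c{c}\"u, Phan, Zecevic, and Khanbaghi~\cite{source}, the lifted model serves only for synthesis. What is implemented is a transfer function that sees the tracking error and nothing else. That work gives sufficient conditions for such a controller to keep the plant in a region with an ultimately bounded error, and it identifies actuator saturation as a main omission. It leads to a basic question: how much of nonlinear control can a transfer function deliver if its order is unrestricted?

The limits of exact linear lifted \emph{models} are increasingly well understood~\cite{heeg,shang}. They do not determine the limits of linear time-invariant (LTI) \emph{controllers}, which need not come from an accurate linear model. LTI designs with large domains of attraction are known for special classes, such as triangular systems of linear growth~\cite{qian} and saturated linear systems without exponentially unstable modes~\cite{lin}. General semiglobal designs keep a nonlinear map inside the controller~\cite{teel,marconi}. For some families of uncertain linear plants, nonlinear controllers are necessary~\cite{shakouri}.

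We answer the question for single-loop regulation from rest. Saturation turns out to be the resource that makes LTI feedback as expressive as nonlinear feedback. A derivative of the output contains the saturated command, so a linear controller can use the actuator as a computing element. Three difficulties stand between this observation and a theorem. A transfer function at rest has no clock. The high-gain loop that computes must become stable when the signals are small. Finally, the actuator must deliver its full range to the plant while it is used for computing.

Our contributions are the following. They hold for the plants of Assumption~\ref{ass:plant} and for compact initial sets on which the error has one sign.
\begin{enumerate}
\item[(i)] Suppose that the actuator saturates on both sides and that a stable controller $K_0$ stabilizes the linearization. Given a locally Lipschitz regulator that steers the initial set uniformly to the origin, we construct a stable LTI controller whose closed loop, from rest, follows the same trajectories for all time to any accuracy. The origin is exponentially stable and attracts all these trajectories. No minimum-phase or growth condition is imposed on the plant.
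\item[(ii)] The same controller keeps the sensitivity function of $K_0$ to any accuracy in the $\mathcal H_\infty$ norm, under any fixed strictly proper weight.
\item[(iii)] We prove that (i) fails for linear, one-sided, and leaky actuators, whatever the controller order. If the linearization has no zero at $s=0$, it also fails without parity interlacing, even for unstable controllers. Together with (i), this gives the exact criterion of Theorem~\ref{thm:main}.
\end{enumerate}

\emph{Relation to prior work.}
Several ingredients are classical. Reshaping a nonlinearity by a rapid dither is analyzed in~\cite{zames}, and saturation is used to block differentiator peaking in~\cite{esfandiari}. The activity of a saturation is inferred from a downstream output in~\cite{grip}. We rely on the density theorem of~\cite{cybenko} and the strong stabilization criterion of~\cite{ybl}. Combining prescribed local and global behavior is the uniting problem of~\cite{kapoor}, where the united controller is not restricted to be linear.

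The closest idea is the time multiplexing of one nonlinear node with delayed feedback~\cite{appeltant}. In~\cite{stelzer}, it realizes deep networks by means of modulated feedback gains and a directly accessible node. Here all gains are constant, and the node is seen only through a nonlinear plant with an unmeasured, state-dependent gain. The timing signal is produced by the jump of the error at switch-on. To our knowledge, neither the resulting stabilization theorem nor its converse has appeared before.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:comp} builds the computing loop, and Section~\ref{sec:synth} turns it into an LTI regulator. Section~\ref{sec:obs} proves the obstructions and the criterion. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

Let $X\subset\R^{n_x}$ be open and connected, with $0\in X$. Consider
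\begin{equation}
\dot x=f(x)+g(x)u,\qquad u=\sigma(v),\qquad y=h(x),
\label{eq:plant}
\end{equation}
where $f,g,h$ are smooth, $f(0)=0$, and $h(0)=0$. The scalar $v$ is the command and the scalar $y$ is the regulation error. A non-control-affine plant behind strictly proper linear actuator dynamics, as in~\cite{source}, has this form once the actuator state is included in $x$.

\begin{assumption}
\label{ass:plant}
\begin{enumerate}
\item[(i)] For some $r\ge2$, $L_gL_f^jh=0$ on $X$ for $0\le j\le r-2$, and $\beta:=L_gL_f^{r-1}h$ vanishes nowhere on $X$.
\item[(ii)] The triple $(A,B,C)=(Df(0),g(0),Dh(0))$ is stabilizable and detectable.
\item[(iii)] The map $\sigma$ is nondecreasing, globally Lipschitz with constant $L_\sigma$, and $C^2$ near zero, with $\sigma(0)=0$ and $\sigma'(0)=1$. There are slopes $\sigma_\pm\ge0$ such that $\sigma(v)-\sigma_\pm v$ is bounded for $\pm v\ge0$.
\end{enumerate}
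\end{assumption}

This assumption is in force throughout. Part (iii) includes the identity, $\tanh$, and two-sided, one-sided, and leaky saturations. With $\alpha:=L_f^rh$,
\[
y^{(j)}=L_f^jh(x)\quad(j<r),\qquad y^{(r)}=\alpha(x)+\beta(x)u.
\]
The transfer function $P(s)=C(sI-A)^{-1}B$ satisfies $s^rP(s)\to\beta(0)$ as $s\to\infty$.

An \emph{LTI controller} is a proper real-rational function $K$, connected as $v=Ky$ through a minimal realization with zero initial state. It is \emph{stable} if its poles have negative real parts, and \emph{stabilizing} if the linearized closed loop is Hurwitz. Put $S_K=(1-KP)^{-1}$. We write $*$ for convolution on $[0,\infty)$ and a hat for the Laplace transform. If $d$ is the step response of $K$, then
\begin{equation}
v=\tfrac{\mathrm d}{\mathrm dt}(d*y)=y(0)\,d+d*\dot y.
\label{eq:step}
\end{equation}
Hence any two trajectories under the same $K$ satisfy
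\begin{equation}
y_1*v_2=y_2*v_1.
\label{eq:comm}
\end{equation}

We say that $P$ has the \emph{parity interlacing property} if it has an even number of real poles, counted with multiplicity, between any two of its zeros in $[0,\infty]$. The zero at infinity is included. A stable stabilizing controller exists if and only if this property holds~\cite{ybl,vidyasagar}.

\begin{definition}
\label{def:target}
A \emph{target} consists of a nonempty compact set $X_0\subset X$, on which $h>0$ or $h<0$, and a controller
\begin{equation}
\dot z=F(z,y),\qquad u=U(z,y),\qquad z(0)=Z(y(0)),
\label{eq:target}
\end{equation}
with $F,U,Z$ locally Lipschitz and $U$ taking values in the closure of $\sigma(\R)$. We require that the closed-loop solutions from $X_0$ exist for all $t\ge0$ and that their plant states $x_c(t)$ tend to zero uniformly over $X_0$.
\end{definition}

Time-varying controllers are included, since $z$ may contain a clock.

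\begin{definition}
An LTI controller \emph{$\eps$-reproduces} a target if it is stabilizing and, for every $x(0)\in X_0$, its closed-loop solution exists for all $t\ge0$, tends to the origin, and satisfies $\sup_{t\ge0}|x(t)-x_c(t)|\le\eps$.
\end{definition}

\begin{remark}
The sign condition describes a set-point change in a known direction. Some such restriction is unavoidable. If $f,h,\sigma$ are odd and $g$ is even, every LTI controller at rest produces opposite trajectories from $x_0$ and $-x_0$, whereas \eqref{eq:target} need not.
\end{remark}

\section{Computation through a saturating actuator}
\label{sec:comp}

In this section and the next, $\sigma$ is bounded. Put $u_\pm=\sigma(\pm\infty)$ and $\bar u=\max|u_\pm|$. After rescaling $u$ and $v$ by a common factor, $\sigma$ maps an interval around zero homeomorphically onto $[-1,1]$. Thus $|u_\pm|\ge1$. After replacing $y$ by $-y$ if necessary, $\beta>0$. The number $\gamma:=|y(0)|$ lies in an interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ determined by $X_0$.

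We first allow an auxiliary time dependence, which is removed in Section~\ref{sec:remove}. For an integer $J\ge1$ and $H>0$, set
\[
\varphi_\gamma(w)=\frac1J\sum_{j=1}^J\sigma(w+j\gamma H).
\]
Monotonicity and telescoping give
\begin{equation}
|\varphi_\gamma(w)-\varphi_\gamma(w')|\le2\bar u/J\qquad\text{if }|w-w'|\le\gamma_-H.
\label{eq:flat}
\end{equation}
A \emph{schedule} is a triple of measurable functions of time, independent of $x(0)$, with $m_1,m_2\ge0$ and $|m_0|+m_1+m_2\le1$. It replaces the actuator by
\begin{equation}
u=m_0(t)+m_1(t)\sigma(w)+m_2(t)\varphi_\gamma(w),
\label{eq:schedule}
\end{equation}
where $w$ is the output of an LTI controller. Note that $|u|\le\bar u$.

Fix bounds $0<\beta_-\le\beta_+$ and $Y>0$, a rational $\eta\in(0,1/8)$, and continuous maps
\[
\Psi:[-1,1]\times\R^q\times\R\to[-1,1]^q,\qquad
\Theta:[-1,1]\times\R^q\times\R\to\R.
\]
The loop will operate in cycles $n\ge n_0$. Cycle $n$ receives an instruction $\iota_n\in[-1,1]$ and a sample $y_n\in[-Y,Y]$, and has mean input $[u]_n$. We want vectors $z_n\in[-\bar u,\bar u]^q$ such that
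\begin{align}
|z_{n+1}-\Psi(\iota_n,z_n,y_n)|_\infty&\le\eta,\label{eq:C1}\\
|[u]_n-u_\pm|&\le8\bar u\eta\qquad\text{whenever }\pm\Theta(\iota_n,z_n,y_n)\ge\eta.\label{eq:C2}
\end{align}

\subsection{Networks with an unknown common gain}

A \emph{network} has $N$ nodes and real weights $W_{ji},W^-_{ji}$, with $W^-_{jj}=0$. The set $\mathcal M=\{N-q,\dots,N-1\}$ indexes the coordinates of $z$. The node values are $o_1=1$, $o_2=\iota$, and $o_j=\sigma(\ell_j)$ for $j\ge3$, where
\begin{equation}
\ell_j=y+\beta\sum_{i<j}W_{ji}o_i+\beta\sum_{i\in\mathcal M}W^-_{ji}z_i.
\label{eq:level}
\end{equation}

\begin{lemma}
\label{lem:net}
Any $q+1$ continuous functions of $(\iota,z,y)$ can be approximated by the levels $\ell_j$, $j\in\mathcal M\cup\{N\}$, of a network, uniformly for $|\iota|\le1$, $|z|_\infty\le\bar u$, $|y|\le Y$, and $\beta\in[\beta_-,\beta_+]$.
\end{lemma}

\begin{proof}
Let $V$ be the smallest linear space of functions on this compact set that contains $\beta$ and $\beta\iota$, and contains $\beta\sigma(y+\phi+\beta a^\top z)$ for all $\phi\in V$ and $a\in\R^q$. Its uniform closure $\overline V$ has the same properties.

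Put $\phi_0=0$ and $\phi_{j+1}=\phi_j-\beta\sigma(y+\phi_j)/(\beta_+L_\sigma)$. Then
\[
|y+\phi_{j+1}|\le|y+\phi_j|-\frac{\beta_-}{\beta_+L_\sigma}|\sigma(y+\phi_j)|.
\]
Since $|\sigma|$ is bounded away from zero outside each neighborhood of zero, $\phi_j\to-y$ uniformly. Thus $y\in\overline V$, and $\beta\sigma(\phi+\beta a^\top z)\in\overline V$ for all $\phi\in\overline V$. Multiply $\phi$ and $a$ by $t$, divide the result by $t$, and let $t\to0$. This gives $\beta\phi+\beta^2a^\top z\in\overline V$.

Hence $\overline V$ is invariant under multiplication by polynomials in $\beta$, and therefore by $1/\beta$. It contains all affine functions of $(\iota,z,y)$ and their compositions with $\sigma$. For a continuous sigmoid, these compositions span a dense subspace of the continuous functions on a cube~\cite{cybenko}. Finally, approximate each required function minus $y$ by an element of $V$. List the finitely many nodes involved in order of dependence, and append the $q+1$ output nodes. The latter have no direct dependence on $z$, so $W^-_{jj}=0$.
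\end{proof}

\subsection{An averaged loop}

Let $\tau$ be a fast time in which cycle $n$ is $[n,n+1)$, and let a prime on an amplitude denote $\mathrm d/\mathrm d\tau$. Let $\theta=(\theta_1,\theta_2)$ range over the torus $[-\pi,\pi)^2$, with mean $\langle\cdot\rangle$. We use two banks of modes. The \emph{computing bank}, in $\theta_1$, evaluates a network. The \emph{latch}, in $\theta_2$, holds the actuator near one of its limits for most of the cycle. The parameters are chosen in the following order.

\emph{1) Latch profile.} Let $E_2$ be the indicator of $\{|\theta_2|\ge\eta\}$. Its Fourier coefficients $e_l=-\sin(l\eta)/(\pi l)$, $l\ge1$, are nonzero because $\eta$ is rational. Let $\mathcal F$ be a Fej\'er kernel of mean one and of order $L_2$ so high that $\psi:=4(1-\mathcal F)\ge2$ where $E_2=1$. Write $\psi=2\re\sum_{l=1}^{L_2}\psi_le^{\ii l\theta_2}$, with $\psi_l$ real and nonzero, and put $\varpi_l=\lambda+\ii le_l/\psi_l$. As $\lambda\downarrow0$, $\ii le_l/\varpi_l\to\psi_l$. Fix $\lambda>0$ such that
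\begin{equation}
\psi_\lambda(\theta_2):=2\re\sum_{l=1}^{L_2}\frac{\ii le_l}{\varpi_l}e^{\ii l\theta_2}\ge1\qquad\text{where }E_2=1.
\label{eq:profile}
\end{equation}
Choose $\eps_0\in(0,\eta]$ with $2\eps_0\sum_{l\le L_2}l/\lambda\le1/2$. Choose $v_0>0$ with $|\sigma(v)-u_\pm|\le\eps_0$ for $\pm v\ge v_0$.

\emph{2) Network and slots.} Apply Lemma~\ref{lem:net} to the components of $\sigma^{-1}(\Psi)$ and to $(v_0+4)\Theta/\eta$. The node recursion is finite and Lipschitz. We therefore obtain a network and $\eps_1\in(0,1/5)$ with the following property. If \eqref{eq:level} holds and $|o_j-\sigma(\ell_j)|\le5L_\sigma\eps_1$ for $3\le j<N$, then
\begin{equation}
|(o_j)_{j\in\mathcal M}-\Psi|_\infty\le\eta,\qquad \pm\ell_N\ge v_0+3\ \text{ whenever }\pm\Theta\ge\eta.
\label{eq:robustnet}
\end{equation}

Put $\delta=\eta2^{-N-1}$ and assign to node $j$ the slot $I_j=[2^j\delta,2^j\delta+\delta/3]\subset(0,\eta)$. The last slot begins at $\eta/2$. The integers $2^j-2^i$, $i\ne j$, are distinct and nonzero. Hence the intervals $I_j-I_i$, $i\ne j$, are disjoint from each other and from $[-\delta/3,\delta/3]$. Define a kernel $\mathcal K$ to be $3W_{ji}/\delta$ on $I_j-I_i$, to be $3W^-_{ji}/\delta$ on $1+I_j-I_i$, and to be zero elsewhere, using the index pairs that occur in \eqref{eq:level}. If a signal $o$ is supported on the slots and has mean $o_{n,i}$ on $n+I_i$, then
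\begin{equation}
(\mathcal K*o)(\tau)=\sum_{i<j}W_{ji}o_{n,i}+\sum_{i\in\mathcal M}W^-_{ji}o_{n-1,i},\qquad\tau\in n+I_j,\quad j\ge3.
\label{eq:kernel}
\end{equation}

\emph{3) Computing bank.} The functions $e^{-\tau}\sin\nu\tau$ span a dense subspace of $L^1(0,\infty)$, by the Hahn--Banach theorem and uniqueness of the sine transform. Hence there are real $c_l,\nu_l$ and $\theta_0\in(0,1)$ such that $\Gamma(\tau,\vartheta):=\sum_{l=1}^{L_1}c_le^{-\tau}\sin(\nu_l\tau-l\vartheta)$ satisfies
\begin{equation}
\beta_+\bar u\int_0^\infty\sup_{|\vartheta|\le2\theta_0}|\Gamma(\tau,\vartheta)-\mathcal K(\tau)|\,\mathrm d\tau\le\eps_1.
\label{eq:Gamma}
\end{equation}
Let $E_1$ be the indicator of $\{|\theta_1|\le\theta_0\}$, and choose
\[
\rho=\eta\langle E_1\rangle,\quad
\bar a=\frac{\beta_+\bar u}{\rho}\int_0^\infty\sup_\vartheta|\Gamma(\tau,\vartheta)|\,\mathrm d\tau,\quad
H=\frac{\bar a+1}{\gamma_-},\quad J\ge\frac{2\bar a}{\eps_1}.
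\]

\emph{4) Gates.} Let $\mu_1,\mu_2$ be $1$-periodic functions with values in $[0,1]$. The function $\mu_1$ is Lipschitz, vanishes outside $I_N$, and equals one on the middle third of $I_N$. The function $\mu_2$ vanishes before that middle third, rises linearly to one across it, equals one until $1-\eta$, and vanishes on $[1-\eta,1)$. Define
\begin{equation}
\Phi(\tau,\theta,w)=\eta E_1(\theta_1)\,\Phi_1+(1-\eta)\mu_2(\tau)E_2(\theta_2)\,\varphi_\gamma(w),
\label{eq:gate}
\end{equation}
where, in cycle $n$,
\[
\Phi_1=\begin{cases}
1,&\tau\in n+I_1,\\
\iota_n,&\tau\in n+I_2,\\
\sigma(w),&\tau\in n+I_j,\ 3\le j<N,\\
\mu_1(\tau)E_2(\theta_2)\sigma(w),&\tau\in n+I_N,\\
0,&\text{otherwise.}
\end{cases}
\]
We call the two terms of \eqref{eq:gate} the \emph{narrow} and the \emph{wide} gate. For each $(\tau,\theta)$, $\Phi$ has the form \eqref{eq:schedule}.

\emph{5) Dynamics.} Choose $G$ so that
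\begin{equation}
G\beta_-\rho/2\ge v_0+J\gamma_+H+Y+\bar a+2.
\label{eq:G}
\end{equation}
For $\Lambda>0$, consider complex amplitudes that vanish at $\tau=n_0$ and obey
\begin{align}
a_l'&=-(1+\ii\nu_l)a_l+\frac{\ii c_l}{2\rho}\,\beta\,\langle\mathsf u\,e^{-\ii l\theta_1}\rangle,&&1\le l\le L_1,\label{eq:a}\\
b_l'&=\Lambda\bigl[-\varpi_lb_l+\ii lG\beta\,\langle\mathsf u\,e^{-\ii l\theta_2}\rangle\bigr],&&1\le l\le L_2.\label{eq:b}
\end{align}
Put $\mathsf a=2\re\sum a_le^{\ii l\theta_1}$, $\mathsf b=2\re\sum b_le^{\ii l\theta_2}$, and $\mathsf w=y_F+\mathsf a+\mathsf b$. An \emph{$\eps_2$-solution} is a solution for which
\[
\mathsf u(\tau,\theta)=\Phi(\tau,\theta,\mathsf w+\mathsf e),\qquad|\mathsf e(\tau,\theta)|\le\eps_2,
\]
with $\mathsf e$ measurable, and for which the signals $\beta(\tau)\in[\beta_-,\beta_+]$ and $y_F(\tau)\in[-Y,Y]$ are $\eps_2$-Lipschitz.

\begin{lemma}
\label{lem:avg}
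For $\Lambda$ large and $\eps_2$ small, every $\eps_2$-solution satisfies \eqref{eq:C1} and \eqref{eq:C2} on each complete cycle, with $y_n=y_F(n)$, $[u]_n=\int_n^{n+1}\langle\mathsf u\rangle\,\mathrm d\tau$, and $7$ in place of $8$. The choice is independent of $\gamma$, $n_0$, and the instructions.
\end{lemma}

\begin{proof}
Constants $c$ below are independent of $\Lambda$ and of $\eps_2\le\eps_1$.

\emph{The latch is quiet during the computation.} On $[n-\eta,n+\eta/2]$, $\Phi$ has no explicit dependence on $\theta_2$. Since $\partial_{\theta_2}\mathsf b=\partial_{\theta_2}\mathsf w$, the product $\Phi(\tau,\theta,\mathsf w)\partial_{\theta_2}\mathsf b$ is a $\theta_2$-derivative and has mean zero. With $|b|^2=\sum|b_l|^2$, this gives
\[
(|b|^2)'=-2\Lambda\lambda|b|^2-\Lambda G\beta\langle\mathsf u\,\partial_{\theta_2}\mathsf b\rangle\le2\Lambda\bigl(-\lambda|b|^2+c\eps_2|b|\bigr).
\]
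Also, $|b_l|\le lG\beta_+\bar u/\lambda$ at all times. Therefore
\begin{equation}
|b|\le c\,(e^{-\Lambda\lambda\eta}+\eps_2)\qquad\text{on }[n,n+\eta/2].
\label{eq:quiet}
\end{equation}
For $n=n_0$, this follows from $b(n_0)=0$. We may thus assume $|\mathsf b|\le\eps_1$ on these intervals.

\emph{The network is evaluated.} Solving \eqref{eq:a} gives
\begin{equation}
\mathsf a(\tau,\theta_1)=\frac1\rho\int_{n_0}^\tau\beta(\tau')\bigl\langle\Gamma(\tau-\tau',\theta_1-\theta_1')\,\mathsf u(\tau',\theta')\bigr\rangle_{\theta'}\,\mathrm d\tau',
\label{eq:field}
\end{equation}
so $|\mathsf a|\le\bar a$. In the wide part of $\mathsf u$, we may subtract $\varphi_\gamma(y_F+\mathsf b)$ from $\varphi_\gamma(\mathsf w+\mathsf e)$ without changing \eqref{eq:field}. Indeed, the subtracted term is independent of $\theta_1'$, and $\Gamma$ has mean zero in that variable. By \eqref{eq:flat}, the wide part contributes at most $2\bar a/J\le\eps_1$.

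Let $o(\tau)$ be $1/\rho$ times the mean of the narrow part. It is supported on the slots, and $|o|\le\bar u$. Let $o_{n,j}$ be its slot means, and put $z_n=(o_{n-1,j})_{j\in\mathcal M}$, with $z_{n_0}=0$. For $|\theta_1|\le\theta_0$, \eqref{eq:Gamma} shows that the narrow part contributes $\mathcal K*(\beta o)$ to within $\eps_1$. Define $\ell_j$ by \eqref{eq:level} with the data $y_n,\beta(n),o_{n,i},z_n$. For small $\eps_2$, \eqref{eq:kernel} yields
\begin{equation}
|y_F+\mathsf a-\ell_j|\le3\eps_1\qquad(\tau\in n+I_j,\ |\theta_1|\le\theta_0,\ j\ge3).
\label{eq:eval}
\end{equation}
For $3\le j<N$, it follows that $|\mathsf w+\mathsf e-\ell_j|\le5\eps_1$ there, and hence $|o_{n,j}-\sigma(\ell_j)|\le5L_\sigma\eps_1$. Now \eqref{eq:robustnet} proves \eqref{eq:C1}. This step makes no assumption on whether the latch settled in earlier cycles.

\emph{The latch is set.} Suppose $\varsigma\Theta\ge\eta$ for a sign $\varsigma$. By \eqref{eq:robustnet} and \eqref{eq:eval}, $\varsigma(y_F+\mathsf a)\ge v_0+2$ in the narrow gate of slot $N$. On $[n+\eta/2,n+1-\eta)$, put $\mu=\rho\mu_1+(1-\eta)\mu_2$. This function is Lipschitz, vanishes at the left endpoint, and is at least $\rho$ wherever $\mu_2>0$. We claim that, on this interval,
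\begin{equation}
\varsigma\mathsf b>G\beta_-\mu/2-1\qquad\text{where }E_2=1.
\label{eq:boot}
\end{equation}

The claim holds initially. While it holds, $\varsigma(\mathsf w+\mathsf e)\ge v_0$ wherever the narrow gate is open. By \eqref{eq:G}, $\varsigma(\mathsf w+\mathsf e)\ge v_0+J\gamma_+H$ wherever the wide gate is open. Both nonlinearities are then within $\eps_0$ of $u_\varsigma$, so
\[
|\langle\mathsf u\,e^{-\ii l\theta_2}\rangle-u_\varsigma\mu e_l|\le\eps_0\mu.
\]
Apply variation of constants to \eqref{eq:b}, using \eqref{eq:quiet} and the Lipschitz continuity of $\beta\mu$. We obtain
\[
\Bigl|b_l-G\beta\mu\,u_\varsigma\frac{\ii le_l}{\varpi_l}\Bigr|\le G\beta\mu\,\frac{l\eps_0}{\lambda}+c\,(\Lambda^{-1}+\eps_2).
\]
By \eqref{eq:profile}, $|u_\varsigma|\ge1$, and the choice of $\eps_0$, this implies $\varsigma\mathsf b\ge G\beta_-\mu/2-1/2$ where $E_2=1$, for $\Lambda$ large and $\eps_2$ small. Continuity proves \eqref{eq:boot}.

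Thus $\langle\mathsf u\rangle$ is within $\eps_0$ of $(1-\eta)(1-\eta/\pi)u_\varsigma$ on $[n+\eta,n+1-\eta)$. The rest of the cycle has length $2\eta$, and hence $|[u]_n-u_\varsigma|\le7\bar u\eta$.
\end{proof}

\subsection{Realization by a stable filter}

The input gains in \eqref{eq:a} and \eqref{eq:b} are purely imaginary. To first order, closing the loop without gates therefore shifts the mode frequencies and leaves their damping unchanged. This gives part (i) of the next result.

\begin{proposition}
\label{prop:filter}
Let $\beta_-\le\beta\le\beta_+$ on a compact set $X_1\subset X$. There is a stable real-rational $R$ of relative degree at least $r$, with $R(0)=0$, such that:
\begin{enumerate}
\item[(i)] For each $\kappa\in[0,2\beta_+]$, $1-\kappa R$ has no zero in $\re s\ge0$.
\item[(ii)] Let $T>0$ be sufficiently small and $n_0=\lceil T^{-1/2}\rceil$. For each instruction sequence there is a schedule, vanishing on $[0,n_0T)$, with the following property. Drive the plant by \eqref{eq:schedule} with
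\[
w=y_F+[s^rR(Ts)]y,
\]
where the filter starts from rest and $y_F$ is any Lipschitz signal. As long as $x\in X_1$ and $|y_F|,|\dot y_F|\le Y$, the bounds \eqref{eq:C1} and \eqref{eq:C2} hold on all complete cycles $[nT,(n+1)T)$, $n\ge n_0$, with $y_n=y_F(nT)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\Lambda$ and $\eps_2$ from Lemma~\ref{lem:avg}. List both banks in the form
\begin{equation}
a_k'=-p_ka_k+\ii\varkappa_k\beta\langle\mathsf u\bar\chi_k\rangle,\qquad\re p_k>0,\quad\varkappa_k\in\R,
\label{eq:generic}
\end{equation}
where $\chi_k$ is $e^{\ii l\theta_1}$ or $e^{\ii l\theta_2}$. For large $\omega$, let $\theta(\tau)=\omega\tau(1,\sqrt2)$, so that $\chi_k(\theta(\tau))=e^{\ii\omega_k\tau}$. The numbers $\pm\omega_k/\omega$ are fixed, distinct, and nonzero. Set
\[
R_0(s)=\sum_k\Bigl[\frac{\ii\varkappa_k}{s+p_k-\ii\omega_k}-\frac{\ii\varkappa_k}{s+\bar p_k+\ii\omega_k}\Bigr],\qquad
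R(s)=\frac{R_0(s)-R_0(0)}{(1+T_0s)^r}.
\]
We have $R_0(0)=O(1/\omega)$, and $(1+T_0s)^{-r}$ is an approximate identity as $T_0\downarrow0$. Choose $T_0=T_0(\omega)$ so that the impulse responses of $R$ and $R_0$ satisfy $\|\varrho-\varrho_0\|_{L^1}=O(1/\omega)$.

For (i), close the diagonal realization of $R_0$ with gain $\kappa$. The state matrix is $\operatorname{diag}(\pm\ii\omega_k)$ plus a bounded matrix whose diagonal entries have real parts $-\re p_k$. By first-order perturbation of simple eigenvalues, its eigenvalues have real parts $-\re p_k+O(1/\omega)$, and it has an eigenvector matrix $I+O(1/\omega)$. Thus $(1-\kappa R_0)^{-1}$ is bounded on $\re s\ge0$, uniformly in $\kappa$ and in large $\omega$. Since $\|R-R_0\|_\infty=O(1/\omega)$, (i) follows.

For (ii), take a minimal realization $(A_R,B_R,C_R)$ of $R$. Realize $s^rR(Ts)$ with state equation $T\dot x_R=A_Rx_R+T^{-r}A_R^rB_Ry$ and output $C_Rx_R+T^{-r}C_RA_R^{r-1}B_Ry$. Introduce
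\[
\zeta=x_R+\sum_{j=0}^{r-1}T^{j-r}A_R^{r-1-j}B_R\,L_f^jh(x).
\]
Since $C_RA_R^jB_R=0$ for $j\le r-2$, direct substitution gives
\begin{equation}
w=y_F+C_R\zeta,\qquad T\dot\zeta=A_R\zeta+B_R(\alpha+\beta u),\qquad\zeta(0)=O(T^{-r}).
\label{eq:zeta}
\end{equation}

Put $\tau=t/T$. Use the schedule $u=0$ for $\tau<n_0$ and $u=\Phi(\tau,\theta(\tau),w)$ afterwards. Define
\[
\tilde a_k'=-p_k\tilde a_k+\ii\varkappa_k\beta u\,e^{-\ii\omega_k\tau},\quad\tilde a_k(n_0)=0,\qquad
\tilde{\mathsf w}(\tau,\theta)=y_F+2\re\sum_k\tilde a_k\chi_k(\theta).
\]
With convolutions in fast time, \eqref{eq:zeta} yields
\begin{equation}
w-\tilde{\mathsf w}(\tau,\theta(\tau))=C_Re^{A_R\tau}\zeta(0)+\varrho*\alpha+(\varrho-\varrho_0)*(\beta u).
\label{eq:mismatch}
\end{equation}
The last term is $O(1/\omega)$. For fixed $\omega$, the first two terms tend to zero as $T\to0$, uniformly for $\tau\ge n_0$. For the first, use $n_0\ge T^{-1/2}$. For the second, use $\int\varrho=0$ and $\mathrm d\alpha/\mathrm d\tau=O(T)$.

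Now put $\mathsf u=\Phi(\tau,\theta,\tilde{\mathsf w})$, and let $a_k$ solve \eqref{eq:generic} with $a_k(n_0)=0$. The $\tilde a_k$ are bounded and Lipschitz, uniformly in $\omega$ and $T$. Hence each cycle splits into a fixed number of intervals on which $\mathsf u$ is uniformly Lipschitz in $\tau$. Moreover, the functions $\mathsf u(\tau,\cdot)$ belong to a fixed family of Riemann-integrable functions that is totally bounded in the supremum norm.

By Weyl's theorem, the average of a Riemann-integrable function along $\theta(\tau)$, over an interval of fixed length, tends to its mean as $\omega\to\infty$, uniformly in the starting point. Freeze $\tau$ on short subintervals and use a finite net of the family. For every bounded Lipschitz weight $\phi$, this gives
\[
\int_I\phi(\tau)\bigl[(\mathsf u\bar\chi_k)(\tau,\theta(\tau))-\langle\mathsf u\bar\chi_k\rangle\bigr]\mathrm d\tau\to0,
\]
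and the same holds with $\chi_k$ replaced by $1$. The convergence is uniform over trajectories, subintervals $I$ of cycles, and weights with given bounds.

Sum over cycles against the decaying kernels $e^{-p_k\tau}$, and use \eqref{eq:mismatch}. We find that $\sup|a_k-\tilde a_k|$ and $\sup_n|\int_n^{n+1}(u-\langle\mathsf u\rangle)\,\mathrm d\tau|$ are arbitrarily small if first $\omega$ is large and then $T$ is small. Thus $(a_k)$ is an $\eps_2$-solution with $\mathsf e=\tilde{\mathsf w}-\mathsf w$, and the two cycle means differ by at most $\eta$. Lemma~\ref{lem:avg} proves (ii).
\end{proof}

\section{Time-invariant output-feedback synthesis}
\label{sec:synth}

\subsection{Regulation with a schedule}

\begin{proposition}
\label{prop:sched}
Let $\sigma$ be bounded, and let $K_0$ be stable and stabilizing with $K_0(\infty)\ne0$. Fix a target, a stable strictly proper weight $W_P$, and $\eps>0$. There are a stable stabilizing $K_1$ and a schedule, equal to $(0,1,0)$ after a finite time, such that $\|W_P(S_{K_1}-S_{K_0})\|_\infty\le\eps$ and the following holds. With $w=K_1y$ from rest, the scheduled solutions from $X_0$ tend uniformly to the origin, and their plant states remain in a compact subset of $X$ with $\sup_t|x-x_c|\le\eps$.
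\end{proposition}

\begin{proof}
\emph{Reduction.} Let $(A_0,B_0,C_0,D_0)$ be a minimal realization of $K_0$, with state $x_F$ and output $y_F$. Write the cascade of the plant and $K_0$ as
\[
\dot\xi=\bar f(\xi)+\bar g(\xi)u,\qquad y_F=\bar h(\xi),\qquad\xi=(x,x_F).
\]
Since $D_0\ne0$, $y$ is recovered exactly from $y_F$ by $y=D_0^{-1}(y_F-C_0x_F)$ and $\dot x_F=A_0x_F+B_0y$, $x_F(0)=0$. Appending this inverse to the target, we may assume that \eqref{eq:target} is driven by $y_F$.

The target trajectories $\xi_c$ tend uniformly to zero, so their union has compact closure. Decrease $\eps$ so that the closed $\eps$-neighborhood $\Omega$ of this closure lies in the state space. Let $X_1$ be the projection of $\Omega$, and choose $\beta_\pm,Y$ valid on $\Omega$ for $|u|\le\bar u$.

The field $f_0=\bar f+\bar g\,\sigma(\bar h)$ has a Hurwitz Jacobian at zero. Choose a positive definite quadratic form $V_0$ and $c_0>0$ such that, on $\mathcal E=\{V_0\le c_0\}$,
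\[
L_{f_0}V_0\le-|\xi|^2,\qquad|\xi|\le\eps/2,
\]
and such that $\sigma$ is $C^2$ with $\sigma'\le2$ near $\bar h(\mathcal E)$. Choose $t_*$ with $V_0(\xi_c(t))\le c_0/8$ for $t\ge t_*$. Rescale $z\in\R^q$ so that $|z_c|_\infty\le1/2$ on $[0,t_*]$. Without changing the target on that interval, cut off $F$ so that it vanishes for $|z|_\infty\ge3/4$, and clip $Z$ to $[-1,1]^q$.

\emph{Emulation on $[0,t_*]$.} Let $M$ be a large integer, $\Delta=1/M$, and $\eta=\Delta^2/4$. Let $Q$ be continuous and nondecreasing, with $Q=j\Delta^2$ on $[j\Delta^2-\eta,j\Delta^2+\eta]$ for each integer $j$. An instruction specifies one of three operations and one of the $M$ midpoints $\vartheta$ of an equal partition of $[u_-,u_+]$. Encode the $3M$ instructions by distinct numbers $\iota\in[-1,1]$, and put
\[
\Theta=U(z,y)-\vartheta,\qquad
\Psi=\begin{cases}Z(y)&\text{(load)},\\ z+\Delta F(z,y)&\text{(step)},\\ Q(z)&\text{(hold)}.\end{cases}
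\]
Here $Q$ acts componentwise, $\Psi$ is clipped to $[-1,1]^q$, and both maps are interpolated continuously in $\iota$. Apply Proposition~\ref{prop:filter} with $T\le\Delta^2$, and set
\[
K_1(s)=K_0(s)+s^rR(Ts).
\]
Load in cycle $n_0$. Afterwards, step once in every $\lfloor\Delta/T\rfloor$ cycles and hold otherwise. Let $\vartheta$ run cyclically through its $M$ values. Define $z(t)=z_n$ during cycle $n>n_0$, and $z(t)=z_{n_0+1}$ earlier.

Each interval $[j\Delta^2-\eta,(j+1)\Delta^2+\eta]$ is mapped into itself by $Q$ followed by an error of size at most $\eta$. Thus any number of consecutive holds changes $z$ by $O(\Delta^2)$. Each step is an Euler step with error $O(\Delta^2)$, and $n_0T=O(\Delta)$. Consequently, for $t\le t_*$ and before $\xi$ leaves $\Omega$,
\begin{equation}
z(t)=Z(y_F(0))+\int_0^tF(z,y_F)\,\mathrm dt'+O(\Delta).
\label{eq:euler}
\end{equation}
The constants in this part of the proof are independent of $M$, $T$, and $x(0)$.

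A block of $M$ cycles lasts at most $\Delta$, and $U(z,y_F)$ varies by $O(\Delta)$ on it. Let $U_0$ be its initial value. For all but $O(1)$ of the thresholds, \eqref{eq:C2} applies with the sign of $U_0-\vartheta$. The mean input over the block is therefore $U_0+O(\Delta)$. Summing over blocks gives
\[
\int_0^t\bigl(u-U(z,y_F)\bigr)\mathrm dt'=O(\Delta).
\]
Since $\bar g(\xi(t))$ is uniformly Lipschitz in time, integration by parts yields
\[
\xi(t)=\xi(0)+\int_0^t\bigl[\bar f(\xi)+\bar g(\xi)U(z,\bar h(\xi))\bigr]\mathrm dt'+O(\Delta).
\]
Together with \eqref{eq:euler}, Gronwall's inequality gives $|\xi-\xi_c|=O(\Delta)$. Fix $M$ so large that $|\xi-\xi_c|<\eps$ on $[0,t_*]$ and $V_0(\xi(t_*))\le c_0/4$. In particular, no exit occurs. This fixes $R$, while $T$ may still be decreased.

\emph{Transfer to the unscheduled loop.} Choose $t_h>0$ so that no input bounded by $\bar u$ takes $\xi$ from $\{V_0\le c_0/4\}$ out of $\{V_0\le c_0/2\}$ within time $2t_h$. After $t_*$, use $u=m(t)\sigma(w)$. Here $m=0$ for a time $t_h$, then rises linearly to one over a time $t_h$, and then remains one. Set
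\[
\phi=\alpha+m\beta\sigma(y_F),\qquad\tilde\zeta=\zeta+A_R^{-1}B_R\phi,\qquad\kappa=m\beta\sigma'(y_F)\in[0,2\beta_+].
\]
Since $R(0)=0$, we have $w=y_F+C_R\tilde\zeta$. By \eqref{eq:zeta},
\[
T\dot{\tilde\zeta}=(A_R+\kappa B_RC_R)\tilde\zeta+m\,O(|\tilde\zeta|^2)+TA_R^{-1}B_R\dot\phi.
\]
At the end of the interval on which $m=0$, we have $\tilde\zeta=O(T)$.

By Proposition~\ref{prop:filter}(i), $A_R+\kappa B_RC_R$ is Hurwitz. Let $\Pi(\kappa)$ solve its Lyapunov equation with right-hand side $-2I$, and put $V_1=c_1\tilde\zeta^\top\Pi(\kappa)\tilde\zeta$. Take $c_1\ge1$, independent of $T$, so large that the quadratic remainder contributes at most $c_1|\tilde\zeta|^2/T$ to $\dot V_1$ when $V_1\le c_0$. During the ramp,
\[
\dot V_1\le-|\tilde\zeta|^2/T+c\,(|\tilde\zeta|+|\tilde\zeta|^2),
\]
so $\tilde\zeta$ remains $O(T)$. After the ramp, $\dot\phi=O(|\xi|+|\tilde\zeta|)$. For small $T$, on $\{V_0+V_1\le c_0\}$,
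\[
\dot V_0+\dot V_1\le-|\xi|^2-|\tilde\zeta|^2/T+c\,(|\xi||\tilde\zeta|+|\tilde\zeta|^2)\le-\tfrac12(|\xi|^2+|\tilde\zeta|^2).
\]
Thus the origin is exponentially stable, and $K_1$ is stabilizing. All scheduled solutions lie in this sublevel set at the end of the ramp and converge uniformly. For $t\ge t_*$, both $\xi$ and $\xi_c$ lie in $\mathcal E$, so their distance is at most $\eps$.

\emph{Sensitivity.} We have $S_{K_1}=S_{K_0}/(1-R(Ts)s^rPS_{K_0})$, and $s^rPS_{K_0}-\beta(0)$ is stable and strictly proper. Since $R(0)=0$, the product of $R(Ts)$ with any stable strictly proper function tends to zero in $\mathcal H_\infty$ as $T\to0$. By Proposition~\ref{prop:filter}(i), the denominator therefore stays bounded away from zero. Applying the same observation to $W_P$ gives $\|W_P(S_{K_1}-S_{K_0})\|_\infty\to0$.
\end{proof}

\subsection{Removal of the schedule}
\label{sec:remove}

By \eqref{eq:step}, a controller at rest outputs its step response, scaled by $y(0)$, plus a convolution with $\dot y$. If the step response oscillates rapidly and $r\ge2$, the convolution is negligible. The schedule can thus be stored in the transfer function.

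\begin{lemma}
\label{lem:remove}
Let $K_1$ and the schedule be as in Proposition~\ref{prop:sched}, and let $\eps'>0$. There is a stable stabilizing $K$ with $\|S_K-S_{K_1}\|_\infty\le\eps'$ such that the solutions of \eqref{eq:plant} with $v=Ky$ and $x(0)\in X_0$ tend to the origin. Their plant states stay within $\eps'$ of the scheduled ones for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\chi$ collect the states of the plant and $K_1$, and consider $v=K_1y+p(t)$. Exponential stability gives local input-to-state stability with linear gain~\cite{khalil}. That is, for $|\chi(t_2)|$ and $\sup_{t\ge t_2}|p|$ small,
\begin{equation}
|\chi(t)|\le c\Bigl(|\chi(t_2)|+\sup_{[t_2,t]}|p|\Bigr),\qquad\limsup_{t\to\infty}|\chi|\le c\limsup_{t\to\infty}|p|.
\label{eq:iss}
\end{equation}
Fix a small $\delta_0>0$. Choose $t_2$ after which the schedule equals $(0,1,0)$ and all scheduled solutions satisfy $|\chi|\le\delta_0/2$.

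Let $\delta_1>0$. Along the scheduled solutions, $w$ is uniformly bounded, so $\sigma(w\pm\gamma L)$ is within $\delta_1$ of $u_\pm$ for large $L$. Also, $m_0$ is a combination of $u_-$ and $u_+$ with nonnegative weights of total $1-m_1-m_2$. Hence the scheduled input is within $\delta_1$ of
\[
\sum_j\lambda_j(t)\,\sigma(w+\gamma d_j),\qquad d_j\in\{0,\pm L,H,\dots,JH\},
\]
where the weights $\lambda_j\ge0$ sum to one and do not depend on $x(0)$.

Divide $[0,t_2]$ into $k$ equal intervals. On the first fraction $1-1/k$ of each, let $d^0$ take the values $d_j$ for durations proportional to the integrals of $\lambda_j$ over that interval. On the remainder, give $d^0$ the constant value that makes its integral over the interval zero. Put $d^0=0$ after $t_2$. The primitive of $d^0$ is $O(1/k)$ and vanishes after $t_2$.

There is a finite linear combination $d$ of $e^{-t},e^{-2t},\dots$ such that
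\[
\|(1+t)(d-d^0)\|_{L^1}\le1/k,\qquad|d|\le1/k\ \text{ on }[t_2,\infty).
\]
To obtain it, approximate $d^0$ in $L^1$ by a continuous function supported in $[0,t_2]$, multiply by $e^t$, and apply the Weierstrass theorem in the variable $e^{-t}$. Then $D(t)=-\int_t^\infty d$ is $O(1/k)$ in both $L^1$ and $L^\infty$.

Set $K=K_1\pm s\hat d(s)$, with the sign of $h$ on $X_0$. This controller is stable and proper. By \eqref{eq:step} and integration by parts, its additional output is
\begin{equation}
p=\gamma d\pm\bigl[\dot y(0)D-D(0)\dot y+D*\ddot y\bigr].
\label{eq:p}
\end{equation}
Since $r\ge2$ and $\sigma$ is bounded, $\dot y$ and $\ddot y$ are bounded while $x$ stays in a fixed compact neighborhood of the scheduled orbits. The bracket is then $O(1/k)$.

Along the scheduled solutions, the functions $g(x)\sigma(w+\gamma d_j)$ are uniformly Lipschitz in time. By the choice of durations,
\[
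\int_0^tg(x)\Bigl[\sigma(w+\gamma d^0)-\sum_j\lambda_j\sigma(w+\gamma d_j)\Bigr]\mathrm dt'=O(1/k),\qquad t\le t_2.
\]
The balancing pieces contribute $O(1/k)$ because $\sigma$ is bounded. By Gronwall's inequality, the actual and scheduled values of $\chi$ are arbitrarily close on $[0,t_2]$ if first $\delta_1$ is small and then $k$ is large. In particular, $|\chi(t_2)|\le\delta_0$. After $t_2$, $p=O(1/k)$, and \eqref{eq:iss} keeps $|\chi|\le2c\delta_0$. For small $\delta_0$, this proves the all-time estimate.

Next, \eqref{eq:p} and \eqref{eq:iss} give
\[
\limsup|p|\le O(1/k)\limsup(|\chi|+|p|)\le O(1/k)\limsup|p|.
\]
For large $k$, it follows that $p\to0$ and $\chi\to0$. The state of $K$ tends to zero because $K$ is stable.

Finally, $s\hat d=s^2\hat D-sD(0)$, and $PS_{K_1}$ is stable with relative degree at least two. Hence $\|s\hat d\,PS_{K_1}\|_\infty=O(1/k)$. By the small-gain theorem, $K$ is stabilizing for large $k$, and $S_K\to S_{K_1}$ in $\mathcal H_\infty$.
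\end{proof}

\begin{theorem}
\label{thm:synth}
Under Assumption~\ref{ass:plant}, let $\sigma$ be bounded and let $K_0$ be a stable stabilizing controller. For every target, every stable strictly proper weight $W_P$, and every $\eps>0$, there is a stable LTI controller $K$ that $\eps$-reproduces the target and satisfies
\[
\|W_P(S_K-S_{K_0})\|_\infty\le\eps.
\]
\end{theorem}

\begin{proof}
Adding an arbitrarily small constant to $K_0$ makes $K_0(\infty)\ne0$. It preserves closed-loop stability and changes $S_{K_0}$ arbitrarily little. Apply Proposition~\ref{prop:sched} and then Lemma~\ref{lem:remove}, with sufficiently small tolerances.
\end{proof}

\section{Obstructions and the exact criterion}
\label{sec:obs}

We return to a general $\sigma$ satisfying Assumption~\ref{ass:plant}. Since $g(0)\ne0$, the flow-box theorem gives a closed ball $\mathcal B\subset X$ centered at zero and a smooth function $\phi$ with $L_g\phi=1$ near $\mathcal B$. Every trajectory in $\mathcal B$ satisfies
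\begin{equation}
(1*u)(t)=\phi(x(t))-\phi(x(0))-\int_0^tL_f\phi(x)\,\mathrm dt'.
\label{eq:flowbox}
\end{equation}

Choose $K_x$ with $A_x=A+BK_x$ Hurwitz. Let $x(t;a,p)$ be the solution from $a$ under $u=K_xx+p(t)$, where $p$ is Lipschitz and supported in $[0,1]$. If $|a|$ and $\|p\|_{L^1}$ are small, it stays in $\frac12\mathcal B$ and decays exponentially. For $p=0$ and fixed $s>0$, its output has the transform
\begin{equation}
\hat y(s;a)=C(sI-A_x)^{-1}a+O(|a|^2).
\label{eq:laplace}
\end{equation}
Finitely many such trajectories form a target, provided the values $h(a_i)$ are positive and distinct and the inputs lie in $\sigma(\R)$. Indeed, let $z$ consist of a clock and the stored value $y(0)$, and interpolate between the inputs by convex combinations depending on $y(0)$.

\begin{proposition}
\label{prop:unbounded}
If $\sigma$ is unbounded, there are a target with at most three initial states and an $\eps>0$ such that no LTI controller $\eps$-reproduces it.
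\end{proposition}

\begin{proof}
We take $\eps$ small enough that reproducing trajectories stay in $\mathcal B$.

\emph{Equal slopes.} Suppose $\sigma_+=\sigma_->0$. Then $\sigma(\R)=\R$ and $|\sigma(v)-\sigma_+v|\le b$ for some $b$. By \eqref{eq:comm}, two trajectories under the same LTI controller satisfy
\[
|y_1*(1*u_2)-y_2*(1*u_1)|\le b\,\bigl(1*1*(|y_1|+|y_2|)\bigr).
\]
By \eqref{eq:flowbox}, this inequality passes to uniform limits of the plant states. It therefore holds for every target of the above kind that is reproducible for all $\eps$. Dividing by $t^2/2$ and letting $t\downarrow0$ gives
\[
|y_1(0)u_2(0)-y_2(0)u_1(0)|\le b\,(y_1(0)+y_2(0)).
\]
This is violated if the first trajectory has $p=0$ and the second has a tall, narrow initial pulse $p$.

\emph{Unequal slopes.} Now $\sigma(v)=c_1v+c_2|v|+O(1)$, with $c_1>0$ and $c_2\ne0$. The rows $C$ and $C(I-A_x)^{-1}$ are independent. Otherwise $CA=CA_x$ would be a multiple of $C$, which together with $CB=0$ would force $P=0$. By \eqref{eq:laplace}, there are small $a_1,a_2$ with distinct positive outputs such that $\hat y(1;a_1)\hat y(1;a_2)<0$.

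Consider any $K$ that $\eps$-reproduces these two trajectories, with $\eps$ small. The following bounds are independent of $K$. The numbers $\hat y_1(1)$ and $\hat y_2(1)$ have opposite signs and are bounded away from zero. By \eqref{eq:flowbox}, the numbers $\hat u_i(1)$ are bounded. Transforming \eqref{eq:comm} and substituting $c_1v_i=u_i-c_2|v_i|+O(1)$ gives
\[
|\hat y_1(1)|\int_0^\infty e^{-t}|v_2|\,\mathrm dt+|\hat y_2(1)|\int_0^\infty e^{-t}|v_1|\,\mathrm dt=O(1).
\]
Thus $v_1$ and $u_1$ are bounded in $L^1(0,1)$. By \eqref{eq:step} and Gronwall's inequality, so is the step response $d$ of $K$.

Let $x_3$ be any other trajectory under $K$ that starts at $a_3$ and stays in $\mathcal B$. Since $\dot y=L_fh(x)$, \eqref{eq:step} gives, for $t\le1$,
\[
\int_0^t|v_3-v_1|\le c\,|a_3-a_1|+c\int_0^t|x_3-x_1|.
\]
Since $\sigma$ is Lipschitz, it follows that
\[
|x_3(t)-x_1(t)|\le c\,|a_3-a_1|+c\int_0^t(1+|u_1|)|x_3-x_1|.
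\]
Hence $|x_3-x_1|\le c_*|a_3-a_1|$ on $[0,1]$, where $c_*$ depends on neither $K$ nor $a_3$.

Fix a uniformly small $p\ne0$. By \eqref{eq:flowbox}, $\delta:=\max_{t\le1}|x(t;a_1,p)-x(t;a_1,0)|>0$. Add $x(\cdot;a_3,p)$ to the target, with $a_3$ so close to $a_1$ that $c_*|a_3-a_1|<\delta/4$ and the first and third target trajectories separate by more than $\delta/2$ on $[0,1]$. Since $C\ne0$, we may keep the initial outputs distinct. This target is not $\eps$-reproducible for small $\eps<\delta/8$.
\end{proof}

\begin{proposition}
\label{prop:pip}
Suppose that $s=0$ is not a zero of $P$ and that parity interlacing fails. There are a target with two initial states and an $\eps>0$ such that no LTI controller $\eps$-reproduces it.
\end{proposition}

\begin{proof}
There are zeros $0<s_1<s_2\le\infty$ of $P$ with an odd number of poles between them. Write $P=n_P/d_P$ and a stabilizing $K=n_K/d_K$ as coprime fractions with monic denominators. The polynomial $d_Pd_K-n_Pn_K$ is monic and Hurwitz, and thus positive on $[0,\infty)$. Hence $d_Pd_K$ is positive at $s_1$ and at $s_2$, or near infinity if $s_2=\infty$. Since $d_P$ changes sign, $K$ has a real pole $s_*>s_1$. Along a bounded trajectory from rest, $d_K\hat v=n_K\hat y$ for $\re s>0$. Therefore $\hat y(s_*)=0$.

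Fix a small $a_1$ with $h(a_1)>0$. The function $s\hat y(s;a_1)$ is analytic and tends to $h(a_1)$ as $s\to+\infty$, so it has finitely many zeros on $[s_1,\infty)$. By \eqref{eq:laplace}, there is a small $a_2$ with $0<h(a_2)<h(a_1)$ such that $\hat y(\cdot;a_2)$ vanishes at none of them. Thus
\[
\inf_{s\ge s_1}\max_{i=1,2}|s\hat y(s;a_i)|>0.
\]
If $K$ $\eps$-reproduces these two trajectories, then $|s_*\hat y(s_*;a_i)|\le c\eps$ for both, with $c$ a Lipschitz constant of $h$ on $\mathcal B$. This is impossible for small $\eps$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:plant}, the following are equivalent.
\begin{enumerate}
\item[(a)] The map $\sigma$ is bounded and $P$ has the parity interlacing property.
\item[(b)] For every target and every $\eps>0$, some stable LTI controller $\eps$-reproduces the target.
\end{enumerate}
If $s=0$ is not a zero of $P$, they are also equivalent to:
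\begin{enumerate}
\item[(c)] For every target and every $\eps>0$, some LTI controller, stable or not, $\eps$-reproduces the target.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a), a stable stabilizing $K_0$ exists, and Theorem~\ref{thm:synth} gives (b). Clearly (b) implies (c), and (c) implies that $\sigma$ is bounded by Proposition~\ref{prop:unbounded}. Since targets exist, (b) provides a stable stabilizing controller and hence parity interlacing. If $s=0$ is not a zero of $P$, (c) implies parity interlacing by Proposition~\ref{prop:pip}.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{The actuator-driven cart--pendulum}

Consider the four-state example of~\cite{source}, with the pendulum angle $x_1$ as output and $X=\{|x_1|<\pi/2\}$. From the actuator command, the relative degree is four and
\[
\beta=-\frac{5000\cos x_1}{1-0.45\cos^2x_1}\ne0.
\]
The linearization at the downward position is Hurwitz, so parity interlacing holds. With the unsaturated command used in~\cite{source}, Proposition~\ref{prop:unbounded} gives a target that LTI controllers at rest cannot approach. This limit applies to every dictionary and lifting order. With any two-sided limit on the command, Theorem~\ref{thm:main} shows that every target respecting that limit can be approached.

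\subsection{Swing-up by a stable transfer function}

Let $y\in\R$ be the angle from the upright position, and consider
\[
\ddot y=\sin y+b\,\sigma(v),\qquad\sigma(v)=\max\{-1,\min\{1,v\}\},
\]
where $b>0$ is arbitrarily small. Here $r=2$ and $P(s)=b/(s^2-1)$. There is no finite zero, so parity interlacing holds.

On the well $\{\dot y^2/2+\cos y<1,\ 0<y<2\pi\}$, all unforced orbits are periodic and $g,[f,g]$ span the plane. A system with recurrent drift and full Lie rank on a connected manifold is controllable with inputs from any neighborhood of zero~\cite{jurdjevic}. The origin lies in the closure of the well. Hence a Lipschitz input with $|u|\le1$ takes $(\pi,0)$ into the domain of attraction of a local stabilizing output feedback. Apply this input and then blend rapidly into that feedback. By continuous dependence, this defines a target on a compact neighborhood $X_0$ of $(\pi,0)$.

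Theorem~\ref{thm:synth} now gives a single stable rational $K$ such that $v=Ky$, started from rest, swings the pendulum up from every state in $X_0$ and balances it with exponential convergence.

\section{Conclusion}
\label{sec:concl}

For single-loop plants of uniform relative degree at least two and initial errors of one sign, this article determined when stable LTI error feedback from rest can replace every nonlinear regulator. Within the actuator class considered, the conditions are two-sided saturation and parity interlacing. When they hold, the large-signal transient and the weighted sensitivity of a stable local design can be prescribed independently. A linear synthesis method that fails to achieve such a transient is then limited by the method and not by the controller class.

The construction is not a practical design procedure. It uses high gains and widely separated time scales, and the saturated command switches rapidly. We give no estimate of the controller order or of the tolerance to noise and unmodeled dynamics. The large-signal guarantee covers the transient from rest, not a large disturbance arriving later. Multivariable plants, trajectories along which $\beta$ vanishes, and unstable controllers for plants with a zero at $s=0$ remain open. So does the best accuracy attainable at a given order or bandwidth.

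\begin{thebibliography}{99}
\bibitem{source} B. K\"urk\c{c}\"u, C. Phan, A. Zecevic, and M. Khanbaghi, ``Model-based Koopman--Galerkin lifting for guaranteed H-infinity output feedback control of nonlinear systems,'' arXiv:2610.07299, 2026.
\bibitem{heeg} J. Heeg and K. Worthmann, ``Limitations of LTI Koopman modeling for nonlinear control systems,'' arXiv:2604.25290, 2026.
\bibitem{shang} X. Shang, M. Haseli, J. Cort\'es, and Y. Zheng, ``On the existence of Koopman linear embeddings for controlled nonlinear systems,'' arXiv:2602.14537, 2026.
\bibitem{qian} C. Qian and W. Lin, ``Output feedback control of a class of nonlinear systems: A nonseparation principle paradigm,'' \emph{IEEE Trans. Autom. Control}, vol.~47, pp.~1710--1715, 2002.
\bibitem{lin} Z. Lin and A. Saberi, ``Semi-global exponential stabilization of linear systems subject to input saturation via linear feedbacks,'' \emph{Syst. Control Lett.}, vol.~21, pp.~225--239, 1993.
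\bibitem{teel} A. Teel and L. Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, pp.~1443--1488, 1995.
\bibitem{marconi} L. Marconi, L. Praly, and A. Isidori, ``Output stabilization via nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol.~45, pp.~2277--2298, 2007.
\bibitem{shakouri} A. Shakouri, M. Heidema, and H. J. van Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.
\bibitem{zames} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, pp.~660--667, 1976.
\bibitem{esfandiari} F. Esfandiari and H. K. Khalil, ``Output feedback stabilization of fully linearizable systems,'' \emph{Int. J. Control}, vol.~56, pp.~1007--1037, 1992.
\bibitem{grip} H. F. Grip, A. Saberi, A. A. Stoorvogel, X. Wang, and S. Roy, ``Semiglobal stabilization of sandwich systems by dynamic output feedback,'' in \emph{Proc. Amer. Control Conf.}, 2010.
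\bibitem{cybenko} G. Cybenko, ``Approximation by superpositions of a sigmoidal function,'' \emph{Math. Control Signals Syst.}, vol.~2, pp.~303--314, 1989.
\bibitem{ybl} D. C. Youla, J. J. Bongiorno, and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol.~10, pp.~159--173, 1974.
\bibitem{kapoor} A. R. Teel and N. Kapoor, ``Uniting local and global controllers,'' in \emph{Proc. Eur. Control Conf.}, 1997.
\bibitem{appeltant} L. Appeltant \emph{et al.}, ``Information processing using a single dynamical node as complex system,'' \emph{Nat. Commun.}, vol.~2, Art.~468, 2011.
\bibitem{stelzer} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer, and S. Yanchuk, ``Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops,'' \emph{Nat. Commun.}, vol.~12, Art.~5164, 2021.
\bibitem{vidyasagar} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.
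\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory}. Cambridge Univ. Press, 1997.
\end{thebibliography}
\end{document}
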